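\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\def\QED{\hfill $\Box$\par\vskip 5pt}
\def\one{\mathbf{1}}
\def\gap{\mathrm{gap}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\begin{center}
{\Large \bf A Near-Optimal Decomposable Penalty Method}

\vspace{5pt}
{\Large \bf for Monotone Games}

\vspace{5pt}
{\Large \bf without Violation of Joint Constraints}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A regulator wants to bring an unknown monotone game with $m$ joint resource constraints to a normalized equilibrium. In each round it announces individual convex penalties and observes the consumption at a Nash equilibrium of the penalized game. We require the joint constraints to hold in every round. Suppose that payoffs are bounded, that each player can abstain, and that no player can take more than a fixed multiple of the equal share. We show that, for fixed $m$, quadratic penalties on the excess over allocated shares attain accuracy $\varepsilon$ per player in $O(\varepsilon^{-2/3}\ln^5(1/\varepsilon))$ rounds, for any number of players and without smoothness or strong monotonicity. Conversely, with many players every deterministic mechanism based on individual convex penalties needs $\Omega(\varepsilon^{-2/3})$ rounds, even for $m=1$. For concave potential games with one constraint, polylogarithmically many rounds suffice.
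\end{abstract}

\section{Introduction} \label{s1}

Games whose players are tied by common constraints go back to Debreu \cite{Deb52} and Rosen \cite{Ros65}; a survey is given in \cite{FK07}. Let there be $l$ players. Player $i$ chooses $x_i\in X_i\subset\mathbb{R}^{n_i}$, receives the payoff $f_i(x)$, where $x\in X=X_1\times\dots\times X_l$, and consumes the vector $h_i(x_i)\in\mathbb{R}^m$ of resources. We measure each resource in equal shares of its capacity, so that the feasible set is
$$
D=\Big\{x\in X \ \Big|\ \frac1l\sum_{i=1}^l h_i(x_i)\le \one\Big\},\qquad \one=(1,\dots,1).
$$
Write $(x_{-i},z_i)$ for $x$ with $x_i$ replaced by $z_i$. The Nikaido--Isoda gap per player is
$$
\gap(x)=\max_{z\in D}\ \frac1l\sum_{i=1}^l\big[f_i(x_{-i},z_i)-f_i(x)\big].
$$
The points of $D$ with zero gap are the {\em normalized equilibria}.

Independent players cannot enforce the condition $x\in D$ by themselves. Konnov \cite{Kon16,Kon20} therefore asked for a mechanism that leads them to such an equilibrium through ordinary Nash games, and proposed two-level schemes based on the share allocation of Kornai and Lipt\'ak \cite{KL65}. In \cite{Kon20}, a regulator announces shares and penalizes the excess over them, the players respond with a Nash equilibrium, and the regulator revises the shares and the penalty parameter. Convergence is proved there as this parameter tends to infinity. The number of rounds is not estimated, and the intermediate outcomes may lie outside $D$.

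Each round of such a mechanism is an actual play of the game. If the constraints describe a power line or an emission limit, they have to hold during the adjustment too. The two classical instruments handle this poorly. Prices can fail altogether: a single player with payoff $x/2$ and consumption $x\in[0,2]$ consumes nothing at any price above $1/2$, and may consume twice the capacity at any other price. Rigid quotas are feasible, but need $\Omega(\varepsilon^{-2})$ rounds to reach gap $\varepsilon$ (Proposition \ref{pro:quota}).

In this paper, we determine what decomposable penalties can achieve under this requirement. We consider monotone games with bounded payoffs, in which each player can abstain and cannot feasibly use more than $\kappa$ equal shares. We allow a relative overload $\delta\ge0$ in each round; the main case is $\delta=0$.

\begin{itemize}
\item The quadratic penalties of \cite{Kon20} reach gap $\varepsilon$ in
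$$
O\big(m(\kappa m)^{1/3}(\delta+\varepsilon)^{-2/3}\ln^5(\kappa m/\varepsilon)\big)
$$
rounds (Theorem \ref{thm:upper}). The upper level is new: the shares may be negative and need not add up to the capacity, and the final penalty parameter is small.

\item With sufficiently many players, every deterministic mechanism needs $\Omega((\delta+\varepsilon)^{-2/3})$ rounds, already for $m=1$ and $\kappa=2$ (Theorem \ref{thm:lower}). The mechanism may use arbitrary individual convex penalties, including personal prices, quotas and their mixtures.

\item For concave potential games with one constraint, $O(\ln^4(\kappa/\varepsilon))$ rounds suffice with $\delta=0$ (Theorem \ref{thm:pot}).
\end{itemize}

Thus, for fixed $m$ and $\kappa\ge2$, quadratic penalties are optimal among all decomposable convex penalties up to logarithmic factors. If overloads are unrestricted, then $O(m\ln(\kappa m/\varepsilon))$ rounds are enough (Proposition \ref{pro:unsafe}). So feasibility makes the regulation of monotone games exponentially slower, and with one resource this loss disappears in the presence of a concave potential.

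Let us compare this with earlier work. Multiplier and proximal methods for generalized games \cite{KS16,YP17}, and the control of unknown strongly monotone games in \cite{CBB24}, enforce the constraints in the limit. Bhaskar et al.\ \cite{BLSS19} find tolls for an unknown routing game by cutting planes, with no restriction on the trial flows; Proposition \ref{pro:unsafe} is a variant of their idea. The closest work is on safe pricing \cite{TA22,THA23}. It keeps all iterates feasible, but treats non-interacting users with strongly concave utilities. We know of no earlier bounds of the above kind for merely monotone games.

Several tools are borrowed. The exponent $2/3$ is known for convex minimization with a ball oracle \cite{CJJ20}. The outer loop of our method uses extrapolated starting points for resolvents and a bound on second differences. This idea comes from recent work on higher-order methods \cite{ZWZ26,ZCP26}, and a continuation similar to Lemma \ref{lm:global} appears in \cite{CZW26}. We also use accuracy certificates \cite{NOR10} and Nemirovski's maximum of hidden linear forms \cite{Nem94}. Our regulator, however, is not confined to a ball, and only one linear form of the outcome is restricted when $m=1$. The main point of the lower bound is a family of games in which this single restriction localizes the responses of all the players.

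\section{Regulation via Decomposable Penalties} \label{s2}

The following assumptions are used throughout.

\medskip\noindent
{\bf (A1)} {\em Each $X_i$ is convex and compact. Each $f_i$ is continuous on $X$ and concave in $x_i$. The components $h_{ij}:\mathbb{R}^{n_i}\to\mathbb{R}$ of $h_i$ are convex, and nonnegative on $X_i$. There is $x_i^0\in X_i$ with $h_i(x_i^0)=0$ and $f_i(x)-f_i(x_{-i},x_i^0)\le1$ for all $x\in X$.}

\medskip\noindent
{\bf (A2)} {\em The mapping $F=F_1\times\dots\times F_l$ is monotone on $X$, where}
$$
F_i(x)=\{\xi_i \mid f_i(x_{-i},z_i)\le f_i(x)-\xi_i\cdot(z_i-x_i)\quad\forall z_i\in X_i\}.
$$

\noindent
{\bf (A3)} {\em For a given $\kappa\ge1$, we have $h_{ij}(x_i)\le\kappa$ for all $x\in D$ and all $i,j$.}

\medskip
The constant $1$ in (A1) fixes the unit of payoff. Condition (A2) follows from the monotonicity of the Nikaido--Isoda bi-function used in \cite{Kon20}. Condition (A3) always holds with $\kappa=l$.

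In one {\em round}, the regulator announces convex lower semicontinuous functions $P_i:\mathbb{R}^m\to\mathbb{R}\cup\{+\infty\}$, finite at $0$. The players choose any Nash equilibrium $x\in X$ for the payoffs $f_i(x)-P_i(h_i(x_i))$, and the regulator observes $h(x)=(h_1(x_1),\dots,h_l(x_l))$. Equilibria will exist in all the penalized games below.

A {\em mechanism} is a deterministic rule which, given $l,m,\kappa,\delta,\varepsilon$ and the past observations, either announces new penalties or stops. It is {\em $\delta$-safe} on a class of games if
$$
\frac1l\sum_{i=1}^l h_i(x_i)\le(1+\delta)\one
$$
in every round of every game of the class, whichever equilibria the players choose. It {\em attains accuracy $\varepsilon$} if its last outcome always satisfies $\gap(x)\le\varepsilon$. We count rounds only, and not the regulator's own computations.

Our mechanisms use only the quadratic penalties of \cite{Kon20},
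\begin{equation} \label{eq:pen}
P_i(v)=\frac{\tau}{2}\,\big|[v-u_i]_+\big|^2,\qquad u_i\in\mathbb{R}^m,\quad\tau>0.
\end{equation}
Here $|\cdot|$ is the Euclidean norm. We equip $H=(\mathbb{R}^m)^l$ with the product $\langle u,v\rangle=l^{-1}\sum_i u_i\cdot v_i$ and its norm $\|\cdot\|$, and set $\bar u=l^{-1}\sum_iu_i$. A vector $c\in\mathbb{R}^m$ is identified with $(c,\dots,c)\in H$. Then $\langle c,u\rangle=c\cdot\bar u$ and $|\bar u|\le\|u\|$. By (A3),
$$
\|h(x)\|\le R:=\sqrt{\kappa m}\qquad\forall x\in D.
$$

Let $\Gamma$ be the set of pairs $(y,\lambda)\in H\times H$ for which some $x\in X$ satisfies
\begin{gather}
\lambda\ge0,\qquad h(x)\le y,\qquad\langle\lambda,y-h(x)\rangle=0, \label{eq:g1}\\
f_i(x_{-i},z_i)-f_i(x)\le\lambda_i\cdot(h_i(z_i)-h_i(x_i))\qquad\forall z_i\in X_i,\ i=1,\dots,l. \label{eq:g2}
\end{gather}
We say that $x$ {\em supports} $(y,\lambda)$. Thus $\lambda$ collects the players' shadow prices for the quotas $y$.

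\begin{lemma} \label{lm:graph}
Let {\bf (A1)}--{\bf (A3)} hold.

(i) For all $(y,\lambda),(y',\lambda')\in\Gamma$ we have $y\ge0$, $\langle\lambda,y\rangle\le1$, and
\begin{equation} \label{eq:mon}
\langle\lambda-\lambda',y-y'\rangle\le0.
\end{equation}

(ii) For each $u\in H$ and $\tau>0$, exactly one pair in $\Gamma$ satisfies $\lambda=\tau(y-u)$. The game with penalties (\ref{eq:pen}) has an equilibrium. Each of its equilibria $x$ supports this pair, and $y=\max\{h(x),u\}$ componentwise.

(iii) If $x$ supports $(y,\lambda)$ and $\bar y\le\one$, then $x\in D$ and, for each $c\in\mathbb{R}^m_+$,
\begin{equation} \label{eq:gap}
\gap(x)\le\|\lambda-c\|\,(R+\|y\|)+c\cdot(\one-\bar y).
\end{equation}
\end{lemma}
{\bf Proof.} (i) We have $y\ge h(x)\ge0$, and (\ref{eq:g2}) with $z_i=x_i^0$ gives $\langle\lambda,y\rangle\le1$. By (\ref{eq:g2}) and the subdifferential sum rule, there are $\zeta_i\in\partial(\lambda_i\cdot h_i)(x_i)$ with $-\zeta\in F(x)$. If $x'$ supports $(y',\lambda')$, then
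\begin{equation} \label{eq:sub}
l^{-1}\zeta\cdot(x'-x)\le\langle\lambda,h(x')-h(x)\rangle\le\langle\lambda,y'-y\rangle.
\end{equation}
Adding the symmetric inequality and using (A2) gives (\ref{eq:mon}).

(ii) The penalized payoffs are continuous and concave in the players' own variables, so an equilibrium $x$ exists \cite{Ros65}. Consider the deviation $x_i+t(z_i-x_i)$, $0<t\le1$. Since $P_i$ is isotone,
$$
t[f_i(x_{-i},z_i)-f_i(x)]\le P_i\big(h_i(x_i)+t[h_i(z_i)-h_i(x_i)]\big)-P_i(h_i(x_i)).
$$
Dividing by $t$ and letting $t\to0$ gives (\ref{eq:g2}) with $\lambda=\tau[h(x)-u]_+$; cf.\ \cite{Kon20}. With $y=\max\{h(x),u\}$ we get (\ref{eq:g1}) and $\lambda=\tau(y-u)$. Uniqueness follows from (\ref{eq:mon}).

(iii) For $z\in D$, the average of the left-hand sides of (\ref{eq:g2}) is at most
$\langle\lambda,h(z)-y\rangle\le\langle\lambda-c,h(z)-y\rangle+c\cdot(\one-\bar y)$.
\QED

By (ii), one round with the shares $u-a/\tau$ reveals the pair in $\Gamma$ that solves $\lambda=a+\tau(y-u)$. We call this {\em playing} the equation.

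\section{Safe Decomposable Penalty Method} \label{s3}

Fix $0<\varepsilon\le1/2$ and $0\le\delta\le1/2$, and set
$$
L=\ln(\kappa m/\varepsilon),\qquad b=(1-\varepsilon/8)\one,\qquad r=(\delta+\varepsilon/8)/4,
$$
$$
V=\{y\in H\mid\bar y\le b\},\qquad U=\{y\in V\mid y\ge0\}.
$$
A round is $\delta$-safe whenever its $y$ lies within distance $4r$ of $U$. We call a quantity {\em moderate} if it is bounded by a fixed power of $\kappa m/\varepsilon$.

Put $A(y)=\{-\lambda\mid(y,\lambda)\in\Gamma\}$ and $M=A+N_V$, where $N_V$ is the normal cone of $V$. We use two standard facts \cite{BC17}. First, a monotone operator $B$ is maximal if and only if $I+B$ is onto, and then its resolvents are everywhere defined and firmly nonexpansive. Second, the sum of two maximal monotone operators is maximal if the domain of one meets the interior of the domain of the other.

By Lemma \ref{lm:graph}, $A$ is maximal monotone. The solution of $\lambda=\tau y$ has $\|y\|^2\le1/\tau$, so it is interior to $V$ for large $\tau$. Hence $M$ is maximal monotone too. Its resolvent $J_\nu=(I+M/\nu)^{-1}$ maps $H$ into $U$. The equality $y^*=J_\nu(p)$ means that, for some $(y^*,\lambda^*)\in\Gamma$ and $c^*\in\mathbb{R}^m_+$,
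\begin{equation} \label{eq:res}
\lambda^*=c^*+\nu(y^*-p),\qquad\bar y^*\le b,\qquad c^*\cdot(b-\bar y^*)=0.
\end{equation}
Lemma \ref{lm:graph}(i) also gives, for $B=A$ and for $B=M$,
\begin{equation} \label{eq:coer}
\langle w,y-u\rangle\ge-1\qquad\forall w\in B(y),\ u\in U.
\end{equation}
In particular, $\|J_\nu(p)\|\le\|p\|+\nu^{-1/2}$.

The first lemma bounds the next response before it is played.

\begin{lemma} \label{lm:path}
Let $B\in\{A,M\}$, $u\in U$ and $a\in H$. For $\tau>0$, define $d(\tau)$ by $0\in B(u+d)+a+\tau d$. Then $\|d(\tau)\|\le r$ if $\tau\ge r^{-2}+\|a\|/r$. Moreover, for $0<\tau'<\tau$,
$$
\|d(\tau)\|\le\|d(\tau')\|,\qquad\|d(\tau')-d(\tau)\|\le(\tau/\tau'-1)\|d(\tau)\|.
$$
\end{lemma}
{\bf Proof.} Write $d=d(\tau)$ and $d'=d(\tau')$. By (\ref{eq:coer}), $\tau\|d\|^2\le1+\|a\|\|d\|$, which gives the first assertion. Monotonicity gives $\tau'\|d'-d\|^2\le(\tau-\tau')\langle d,d'-d\rangle$, which implies the other two.
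\QED

Next we evaluate a resolvent safely when a good prediction of its value is available. No prediction of the price $c^*$ is needed.

\begin{lemma} \label{lm:local}
Let $y^*=J_\nu(p)$, $u\in U$, $\|y^*-u\|\le r$ and $0<\eta\le r/2$. Suppose that $\nu$, $1/\nu$, $1/\eta$, $\|p\|$ and $\|u\|$ are moderate, and put $\Lambda=2+\nu\|p\|^2$. In $O(mL^2)$ $\delta$-safe rounds the regulator can find $c\in\mathbb{R}^m_+$ and the solution $(y,\lambda)\in\Gamma$ of $\lambda=c+\nu(y-p)$ such that
\begin{equation} \label{eq:out}
\one\cdot c\le\Lambda,\qquad\nu\|y-y^*\|^2+c\cdot(b-\bar y^*)\le\nu\eta^2.
\end{equation}
\end{lemma}
{\bf Proof.} By (\ref{eq:res}),
$$
c^*\cdot b=\langle\lambda^*,y^*\rangle-\nu\langle y^*-p,y^*\rangle\le1+\nu\|p\|^2/4.
$$
Hence $c^*$ belongs to the simplex $Q=\{c\ge0\mid\one\cdot c\le\Lambda\}$.

A {\em trial} of $c\in Q$ is the following procedure. Put $a=c+\nu(u-p)$ and take the least integer $K\ge0$ with $2^K\nu\ge r^{-2}+\|a\|/r$. Play
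$$
\lambda=a+\tau(y-u)\qquad\mbox{for }\tau=2^K\nu,\ 2^{K-1}\nu,\ \dots,\ \nu,
$$
and stop early as soon as $\|y-u\|>2r$. By Lemma \ref{lm:path} with $B=A$, the distance $\|y-u\|$ is at most $r$ in the first round and at most doubles in each further round. It never exceeds $4r$, so a trial consists of $O(L)$ $\delta$-safe rounds.

In the last round of a trial, either $\tau=\nu$ or $\|y-u\|>\|y^*-u\|$. In both cases $(\tau-\nu)\langle y-u,y-y^*\rangle\ge0$. Since
$$
\lambda-\lambda^*=c-c^*+\nu(y-y^*)+(\tau-\nu)(y-u),
$$
inequality (\ref{eq:mon}) gives $\nu\|y-y^*\|^2\le(c^*-c)\cdot(\bar y-\bar y^*)$. Put $g=\bar y-b$, and note that $|g_j|\le1$ for all $j$. Using (\ref{eq:res}), we obtain
\begin{equation} \label{eq:cut}
(c^*-c)\cdot g\ \ge\ \nu\|y-y^*\|^2+c\cdot(b-\bar y^*)\ \ge\ 0.
\end{equation}
It suffices to find a trial with $(c^*-c)\cdot g\le\nu\eta^2$. Indeed, it has $\|y-u\|\le\eta+r<2r$, so it has ended with $\tau=\nu$, and (\ref{eq:out}) holds.

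Set $Q_1=Q$. For $t=1,\dots,N$, make a trial of the centroid $c^t$ of $Q_t$, obtain $g^t$, and put $Q_{t+1}=\{c\in Q_t\mid(c-c^t)\cdot g^t\ge0\}$. If some $g^t=0$, we are done. A half-space whose boundary passes through the centroid of a convex body contains at most the fraction $1-e^{-1}<2/3$ of its volume \cite{Gru60}. Hence $\mathrm{vol}\,Q_{N+1}<\alpha^m\,\mathrm{vol}\,Q$ for $\alpha=(2/3)^{N/m}$. For each $c\in Q$, some point of $(1-\alpha)c+\alpha Q$ has therefore been cut off, and so $\min_t(c-c^t)\cdot g^t\le2\alpha\Lambda$. By the minimax theorem, there are weights $\omega_t\ge0$ with sum $1$ such that
$$
\sum_{t=1}^N\omega_t(c-c^t)\cdot g^t\le2\alpha\Lambda\qquad\forall c\in Q.
$$
The regulator finds them by linear programming; cf.\ \cite{NOR10}. At $c=c^*$ all the terms are nonnegative by (\ref{eq:cut}). Thus the trial with the largest weight satisfies $(c^*-c^t)\cdot g^t\le2N\alpha\Lambda$. This is at most $\nu\eta^2$ for a suitable $N=O(mL)$.
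\QED

A poor prediction can be corrected at a cost proportional to its error, which need not be known.

\begin{lemma} \label{lm:global}
Let $u\in U$ and $0<\eta\le r/2$, and let $\sigma$, $1/\sigma$, $1/\eta$, $\|p\|$ and $\|u\|$ be moderate. The output of Lemma \ref{lm:local} for $\nu=\sigma$ can be obtained in
$$
O\big(mL^3(1+\|J_\sigma(p)-u\|/r)\big)
$$
$\delta$-safe rounds.
\end{lemma}
{\bf Proof.} Apply Lemma \ref{lm:path} with $B=M$ and $a=\sigma(u-p)$. Then
$$
y(\nu):=u+d(\nu)=J_\nu(u-a/\nu),\qquad y(\sigma)=J_\sigma(p).
$$
For $\nu_0=\max\{\sigma,r^{-2}+\|a\|/r\}$, Lemma \ref{lm:local} applies to $y(\nu_0)$ with the prediction $u$. Suppose it has produced $\hat y$ with $\|\hat y-y(\nu_k)\|\le\eta$, and $\nu_k>\sigma$. Set
$$
\rho_k=\|\hat y-u\|+r,\qquad\nu_{k+1}=\max\Big\{\sigma,\ \frac{\nu_k}{1+r/(2\rho_k)}\Big\}.
$$
Since $\|d(\nu_k)\|\le\rho_k$, we have $\|y(\nu_{k+1})-y(\nu_k)\|\le r/2$. Hence the projection of $\hat y$ onto $U$ is within $r$ of $y(\nu_{k+1})\in U$, and Lemma \ref{lm:local} applies again. All its data remain moderate. Finally, $r\le\rho_k\le\|d(\sigma)\|+2r$, so $\nu_k$ reaches $\sigma$ after $O(L(1+\|d(\sigma)\|/r))$ steps.
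\QED

It remains to choose a sequence of resolvents that is short and easy to predict.

\begin{theorem} \label{thm:upper}
Let $0<\varepsilon\le1/2$ and $0\le\delta\le1/2$. There is a mechanism with penalties (\ref{eq:pen}) which is $\delta$-safe on all games satisfying {\bf (A1)}--{\bf (A3)} and stops after
$$
O\big(m(\kappa m)^{1/3}(\delta+\varepsilon)^{-2/3}\ln^5(\kappa m/\varepsilon)\big)
$$
rounds, with an absolute implied constant. Every Nash equilibrium $x$ of its last penalized game satisfies $x\in D$ and $\gap(x)\le\varepsilon$.
\end{theorem}
{\bf Proof.} Put $n=\lceil(R/r)^{2/3}\rceil$ and $N=\lceil n\ln(3n)\rceil$. For $\mu>0$, let $y_\mu=J_\mu(0)$. In (\ref{eq:res}) we then have $\lambda^*=c^*+\mu y_\mu$, so $\lambda^*$ is positive wherever $y_\mu$ is. By (\ref{eq:g1}), $y_\mu=h(x)$ for some $x\in D$. Therefore
$$
\|y_\mu\|\le\min\{R,\mu^{-1/2}\}.
$$

{\em The exact process.} We use stages with $\mu=n^2,n^2/2,n^2/4,\dots$, and end with the first stage for which $\sigma:=n\mu\le\varepsilon/(120R^2)$. There are $O(L)$ stages. Each makes $N$ steps
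$$
y^{k+1}=S(y^k),\qquad S(y)=J_\sigma\big((1-1/n)y\big).
$$
The first stage starts at $0$, and each later stage starts where the previous one ended.

We claim that each stage starts with $\|y^0-y_{2\mu}\|\le R/n$. This is true for the first stage. The map $S$ is a contraction with factor $1-1/n$ and fixed point $y_\mu$. If the claim holds for a stage, then $\|y^0-y_\mu\|\le3R$, so $\|y^N-y_\mu\|\le R/n$, which is the claim for the next stage. It also follows that $\|y^k\|\le4R$ throughout.

Put $\Delta_k=y^{k+1}-y^k$ and $\Delta_{-1}=0$. Since $y_{2\mu}=J_\sigma((1-2/n)y_{2\mu})$, we have $\|S(y_{2\mu})-y_{2\mu}\|\le R/n$, and hence $\|\Delta_0\|\le3R/n$. For $k\ge1$, firm nonexpansiveness gives $\|\Delta_k\|^2\le(1-1/n)\langle\Delta_k,\Delta_{k-1}\rangle$. Consequently,
$$
\|\Delta_k-\Delta_{k-1}\|^2\le\|\Delta_{k-1}\|^2-\|\Delta_k\|^2.
$$
Summation and the Cauchy--Schwarz inequality yield
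\begin{equation} \label{eq:second}
\sum_{k=0}^{N-1}\|\Delta_k-\Delta_{k-1}\|\le\sqrt{18N}\,R/n\le5Nr,
\end{equation}
where we used $R\le n^{3/2}r$ and $n\le N$.

{\em The mechanism.} Let $N'$ be the total number of steps in all stages, and put $\eta=\varepsilon/(64N')$. The regulator follows the same stages with approximate points $\hat y^k$. It obtains $\hat y^{k+1}$ from Lemma \ref{lm:global}, with $p=(1-1/n)\hat y^k$ and with $u$ the projection of $2\hat y^k-\hat y^{k-1}$ onto $U$. Here $\hat y^{-1}=\hat y^0$ in each stage.

Each step adds at most $\eta$ to the error, so $\|\hat y^k-y^k\|\le N'\eta\le r/2$ throughout. Hence all the data are moderate and
$$
\|J_\sigma(p)-u\|\le\|\Delta_k-\Delta_{k-1}\|+2r.
$$
By (\ref{eq:second}), a stage takes $O(mL^3N)$ rounds, all of them $\delta$-safe. The total is $O(mnL^5)$, as asserted.

{\em The last round.} The last call returns $c$ and $y$ with $\lambda=c+\sigma(y-p)$, and the regulator ends by playing this equation once more. We have $\|y\|,\|p\|\le5R$, so $\Lambda\le3$. By (\ref{eq:out}), $\bar y\le b+\eta\one\le\one$ and
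$$
c\cdot(\one-\bar y)=c\cdot(\one-b)+c\cdot(b-\bar y^*)+c\cdot(\bar y^*-\bar y)\le3\varepsilon/8+\sigma\eta^2+3\eta\le\varepsilon/2.
$$
By Lemma \ref{lm:graph}, every equilibrium $x$ of this round lies in $D$ and has $\gap(x)\le60\sigma R^2+\varepsilon/2\le\varepsilon$.
\QED

For comparison, we record what the cutting planes give when safety is not required.

\begin{proposition} \label{pro:unsafe}
Under {\bf (A1)}--{\bf (A3)}, if overloads are unrestricted, an outcome $x\in D$ with $\gap(x)\le\varepsilon$ can be attained in $O(mL)$ rounds.
\end{proposition}
{\bf Proof.} Follow the proof of Lemma \ref{lm:local} with $p=0$, $\nu=\varepsilon/(120R^2)$ and $\eta=\varepsilon/64$, but let a trial be the single round $\lambda=c+\nu y$. Then (\ref{eq:cut}) holds without any prediction. Since $\|y\|\le\nu^{-1/2}$, the vectors $g$ are moderate, and $O(mL)$ trials give (\ref{eq:out}). The selected trial has $\|y\|\le R+\eta$, so the last part of the preceding proof applies.
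\QED

\section{Lower Bound for Arbitrary Decomposable Penalties} \label{s4}

In this section $m=1$, $X_i=[0,2]$ and $h_i(x_i)=x_i$, so $D=\{x\in X\mid\bar x\le1\}$. We construct games in which progress along hidden directions lowers the marginal payoffs of all players at once. As long as the next direction is unknown, the regulator cannot exclude a game in which this decrease stops. Penalties that are safe for that game leave little room for progress in the true one.

Take an odd integer $T$, and set
$$
\rho=\frac1{128T},\qquad s=\frac{\rho}{\sqrt T}.
$$
Given vectors $v^1,\dots,v^T\in[-1,1]^l$ with zero means, define
$$
a_j(x)=\sqrt T\langle v^j,x\rangle-16j\rho,\qquad
g(x)=\max_{w\ge0,\ \sum_jw_j=1}\Big\{\sum_{j=1}^Tw_ja_j(x)-\frac\rho2|w|^2\Big\}.
$$
The maximizer $w(x)$ is the projection of $a(x)/\rho$ onto the unit simplex. The function $g$ is convex and differentiable. Its gradient with respect to $\langle\cdot,\cdot\rangle$ is $\nabla g=\sqrt T\sum_jw_jv^j$, and
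\begin{equation} \label{eq:smax}
\max_ja_j-\rho/2\le g\le\max_ja_j,\qquad w_j=0\ \mbox{ if }\ a_j\le\max_ta_t-\rho.
\end{equation}
The last property holds because $w_j=[a_j-\zeta]_+/\rho$ for some $\zeta$, and no weight exceeds $1$. Thus forms that lie at least $\rho$ below the maximum affect neither $g(x)$ nor $\nabla g(x)$.

Next, put $\theta(x)=(\bar x-1+s)/s$, and let $\beta(x)$ maximize the strictly concave function
$$
\beta\mapsto\beta g(x)-\ln\cosh(\beta-\theta(x))
$$
on $[0,3]$. Set $\pi=\tanh(\beta-\theta)$. The optimality condition gives
\begin{equation} \label{eq:opt}
(g-\pi)(\beta-\beta')\ge0\quad\forall\beta'\in[0,3],\qquad
\pi=\min\big\{\max\{-\tanh\theta,\,g\},\,\tanh(3-\theta)\big\}.
\end{equation}
The payoffs are defined by
\begin{equation} \label{eq:hard}
q(x)=2+\pi(x)-s\beta(x)\nabla g(x),\qquad f_i(x)=\frac18\int_0^{x_i}q_i(x_{-i},t)\,dt.
\end{equation}
The map $q$ is continuous, $\bar q=2+\pi$, and
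\begin{equation} \label{eq:flat}
|q_i-2-\pi|\le3\rho,\qquad1/2\le q_i\le4.
\end{equation}

\begin{lemma} \label{lm:valid}
The game (\ref{eq:hard}) satisfies {\bf (A1)}--{\bf (A3)} with $\kappa=2$.
\end{lemma}
{\bf Proof.} Let primes denote values at a second point $x'$. By the convexity of $g$ and by (\ref{eq:opt}),
$$
\langle\beta\nabla g-\beta'\nabla g',x-x'\rangle\ge(\beta-\beta')(g-g')\ge(\beta-\beta')(\pi-\pi').
$$
Since $\bar x-\bar x'=s(\theta-\theta')$ and $\tanh$ is increasing, we get
$$
\langle q-q',x-x'\rangle\le-s(\pi-\pi')\big[(\beta-\theta)-(\beta'-\theta')\big]\le0.
$$
Hence each $f_i$ is concave in $x_i$, and $F=-q/8+N_X$ is monotone. The other conditions follow from (\ref{eq:flat}) with $x_i^0=0$.
\QED

Let $\tilde P_i$ be the sum of $P_i$ and the indicator function of $[0,2]$. A point $x$ is an equilibrium of the penalized game if and only if
\begin{equation} \label{eq:ne}
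q_i(x)/8\in\partial\tilde P_i(x_i),\qquad i=1,\dots,l.
\end{equation}
Such a point exists by Brouwer's theorem, applied to the map with components $(I+\partial\tilde P_i)^{-1}(x_i+q_i(x)/8)$.

For $0\le k\le T$, let $G_k$ be the game built from $v^1,\dots,v^k,0,\dots,0$. We denote its functions by $g^k$, $\pi^k$ and $q^k$. The next lemma shows that a safe round uncovers at most one direction.

\begin{lemma} \label{lm:round}
Let $0\le k<T$. For the same penalties, let $x'$ be an equilibrium in $G_k$ and $x$ an equilibrium in $G_{k+1}$. Suppose that $\bar x,\bar x'\le1+s$ and
\begin{equation} \label{eq:orth}
\langle v^{k+1},x'\rangle\ge-s,\qquad\langle v^j,x\rangle\le s\quad\mbox{for }j\ge k+2.
\end{equation}
Then $\pi^{k+1}(x)\ge-1/4$, and $q^t(x)=q^{k+1}(x)$ for all $t\ge k+1$.
\end{lemma}
{\bf Proof.} Put $\alpha=-16(k+1)\rho\ge-1/8$. We prove the stronger bound
\begin{equation} \label{eq:price}
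\pi^{k+1}(x)\ge\alpha-8\rho.
\end{equation}
Both points have $\theta\le2$, so $\tanh(3-\theta)>0$ at both. In $G_k$ the form $a_{k+1}$ equals the constant $\alpha$. Hence $\pi^k(x')\ge\alpha-\rho/2$ by (\ref{eq:smax}) and (\ref{eq:opt}).

Suppose that (\ref{eq:price}) fails. Then $\pi^{k+1}(x)=\max\{-\tanh\theta(x),g^{k+1}(x)\}$, so
$$
\theta(x)>0,\qquad g^{k+1}(x)<\alpha-8\rho.
$$
By (\ref{eq:flat}), every player has
$$
q_i^{k+1}(x)<2+\alpha-5\rho<q_i^k(x').
$$
Both points satisfy (\ref{eq:ne}) with the same monotone maps $\partial\tilde P_i$. Therefore $x_i\le x_i'$ for every $i$, and
$$
\frac1l\sum_{i=1}^l|x_i'-x_i|=\bar x'-\bar x=s(\theta(x')-\theta(x))\le2s.
$$
With (\ref{eq:orth}), this gives $\langle v^{k+1},x\rangle\ge-3s$. Hence $g^{k+1}(x)\ge\alpha-3\rho-\rho/2$, a contradiction. This proves (\ref{eq:price}).

In each game $G_t$ with $t\ge k+1$, we have $a_j(x)\le\alpha-15\rho$ for all $j\ge k+2$. If $\max_{j\le k+1}a_j(x)\ge\alpha-14\rho$, then by (\ref{eq:smax}) the values $g^t(x)$ and $\nabla g^t(x)$ do not depend on $t$, and neither does $q^t(x)$. Otherwise $g^t(x)<\alpha-14\rho<\pi^{k+1}(x)$ for all these $t$. By (\ref{eq:opt}), we first obtain $\pi^{k+1}(x)=-\tanh\theta(x)$, and then $\beta(x)=0$ in every $G_t$. Hence $q^t(x)=2-\tanh\theta(x)$ for all $t\ge k+1$.
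\QED

\begin{lemma} \label{lm:gap}
There is an absolute constant $C_1$ with the following property. Let $l\ge C_1s^{-2}$, and let some $x^*\in X$ satisfy $\bar x^*=1$ and $g(x^*)\le-1/2$. Then $\gap(x)\ge s/320$ for each $x\in X$ with $\bar x\le1+s/200$ and $\pi(x)\ge-1/4$.
\end{lemma}
{\bf Proof.} If $\theta(x)\le1/2$, then $\bar x\le1-s/2$. Take $z\in X$ with $z\ge x$ and $\bar z=1$. Since $q_i\ge1/2$, we get $\gap(x)\ge s/32$.

Let $\theta(x)>1/2$. Then $\beta=\theta+\mathrm{artanh}\,\pi>1/5$, and so $g(x)\ge\pi(x)\ge-1/4$ by (\ref{eq:opt}). The convexity of $g$ gives
$$
\langle q(x),x^*-x\rangle\ge(2+\pi)(1-\bar x)+s\beta\,[g(x)-g(x^*)]\ge-\frac{3s}{200}+\frac{s}{20}=\frac{7s}{200}.
$$

It remains to bound the effect of a player on its own marginal payoff. A change of $x_i$ alone moves $\theta$ by at most $2/(sl)$, and moves each $a_j$ and $g$ by at most $2\sqrt T/l$. It therefore moves $w$ by at most $2T/(\rho l)$ in the Euclidean norm, and each component of $\nabla g$ by at most $2T^2/(\rho l)$. For large $C_1$, the value of $\theta$ stays in $[0,3]$. There the problem defining $\beta$ is strongly concave with an absolute modulus, so $\beta$ and $\pi$ are Lipschitz functions of $(\theta,g)$ with an absolute constant. Altogether, $q_i$ changes by $O(1/(sl))$, which is at most $s/200$ for large $C_1$. Taking $z=x^*$, we conclude that
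$$
\gap(x)\ge\frac18\Big(\frac{7s}{200}-\frac{2s}{200}\Big)=\frac s{320}.
$$
\QED

\begin{theorem} \label{thm:lower}
There are absolute constants $c_0,C_0>0$ with the following property. Let $\varepsilon>0$, $\delta\ge0$ and $\delta+\varepsilon\le c_0$, and let $l$ be even with
$$
l\ge C_0(\delta+\varepsilon)^{-2}\ln\frac1{\delta+\varepsilon}.
$$
Suppose that a deterministic mechanism with arbitrary individual convex penalties is $\delta$-safe and attains accuracy $\varepsilon$ on all $l$-player games satisfying {\bf (A1)}--{\bf (A3)} with $m=1$ and $\kappa=2$. Then some play of one of these games takes at least $c_0(\delta+\varepsilon)^{-2/3}$ rounds. This remains true if the regulator knows that the game has the form (\ref{eq:hard}) and also observes all marginal payoffs at each outcome.
\end{theorem}
{\bf Proof.} Let $T$ be the largest odd integer for which $s=T^{-3/2}/128\ge400(\delta+\varepsilon)$. For small $c_0$ it exists and satisfies $T\ge c_0(\delta+\varepsilon)^{-2/3}$. Choose independent uniform signs $v_i^j$ for $i\le l/2$, and put $v^j_{i+l/2}=-v_i^j$.

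Fix a rule that selects one equilibrium in each penalized game. For $k=0,\dots,T-1$, let $P^{k+1}$ be the penalties that the mechanism announces after the observations
$$
(x^1,q^1(x^1)),\ \dots,\ (x^k,q^k(x^k)).
$$
If it has stopped or is undefined on this record, take zero penalties. Let $\tilde x^k$ and $x^{k+1}$ be the equilibria selected for $P^{k+1}$ in $G_k$ and $G_{k+1}$, respectively. Then $\tilde x^k$ depends only on $v^1,\dots,v^k$, and $x^{k+1}$ only on $v^1,\dots,v^{k+1}$. By Hoeffding's inequality, each inequality in (\ref{eq:orth}) for $x'=\tilde x^k$ and $x=x^{k+1}$ fails with probability at most $\exp(-ls^2/4)$.

Next, put $S_i=\sum_jv_i^j$ and $x_i^*=1-\mathrm{sign}\,S_i$, so that $\bar x^*=1$. Since $\mathbb{E}S_i^2=T$ and $\mathbb{E}S_i^4\le3T^2$, H\"older's inequality gives $\mathbb{E}|S_i|\ge\sqrt{T/3}$. By symmetry,
$$
\mathbb{E}\langle v^j,x^*\rangle=-\mathbb{E}|S_1|/T\le-1/\sqrt{3T}.
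$$
The quantity $\langle v^j,x^*\rangle$ is an average of $l/2$ independent variables with values $\pm1$. Hence it exceeds its mean by more than $s$ with probability at most $\exp(-ls^2/4)$.

There are at most $3T^2$ exceptional events. For large $C_0$, we can fix signs for which none occurs, and we also have $l\ge C_1s^{-2}$. In particular, $g^T(x^*)\le-1/\sqrt3+\rho<-1/2$.

We show by induction that, as long as the mechanism has not stopped, the first $k$ observations form a possible play in each of $G_k,\dots,G_T$. This is trivial for $k=0$. If it holds for $k<T$ and the mechanism continues, then $P^{k+1}$ is announced in a play of $G_k$ and in a play of $G_{k+1}$. By Lemma \ref{lm:valid} and safety, both $\tilde x^k$ and $x^{k+1}$ have means at most $1+\delta$. Lemma \ref{lm:round} gives $q^t(x^{k+1})=q^{k+1}(x^{k+1})$ for all $t\ge k+1$. By (\ref{eq:ne}), $x^{k+1}$ is an equilibrium in each such $G_t$, with the same observation. This completes the induction.

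Since $\bar q=2+\pi$, Lemma \ref{lm:round} also gives $\pi^T(x^{k+1})\ge-1/4$. By Lemma \ref{lm:gap}, each outcome in the first $T$ rounds of this play of $G_T$ has gap at least $s/320>\varepsilon$. So the mechanism cannot stop within $T$ rounds.
\QED

Adding unused resources extends the theorem to every $m$, and it clearly extends to every $\kappa\ge2$. For fixed $m$ and $\kappa\ge2$, Theorems \ref{thm:upper} and \ref{thm:lower} therefore determine the optimal number of rounds, in the worst case over $l$, up to the factor $O(\ln^5(1/\varepsilon))$.

The same function $g$ gives the classical bound for first-order methods \cite{NY83} in the form needed for share allocation without penalties.

\begin{proposition} \label{pro:quota}
Suppose that a mechanism uses only rigid quotas $x_i\le u_i$ with $u\ge0$ and $\bar u\le1$, and attains accuracy $\varepsilon$ on all games satisfying {\bf (A1)}--{\bf (A3)} with $m=1$ and $\kappa=2$. If $l$ is even and sufficiently large in terms of $\varepsilon$, it needs $\Omega(\varepsilon^{-2})$ rounds, even if it observes the marginal payoffs.
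\end{proposition}
{\bf Proof.} Replace $q$ in (\ref{eq:hard}) by $q=2-\nabla g/\sqrt T$. Then $1\le q_i\le3$, assumptions (A1)--(A3) hold, and the outcome is $x_i=\min\{u_i,2\}$. In the preceding construction, $x^{k+1}$ now depends only on $v^1,\dots,v^k$. For large $l$ we may thus assume that $|\langle v^j,x^{k+1}\rangle|\le s$ for all $j>k$, and that $g^T(x^*)\le-1/2$. By (\ref{eq:smax}), the observations agree with $G_T$, and each of the first $T$ outcomes $x$ has $g^T(x)\ge-1/4$. Hence $\langle q(x),x^*-x\rangle\ge1/(4\sqrt T)$. For large $l$, a player changes its own $q_i$ by at most $1/(16\sqrt T)$. Therefore $\gap(x)\ge1/(64\sqrt T)$, and it remains to take $T$ of order $\varepsilon^{-2}$.
\QED

\section{Potential Games with One Constraint} \label{s5}

We finally show that the lower bound for one constraint disappears under the following strengthening of (A2).

\medskip\noindent
{\bf (A4)} {\em There is a concave function $W:X\to\mathbb{R}$ such that $W(z)\le W(x)-\xi\cdot(z-x)$ for all $x,z\in X$ and $\xi\in F(x)$.}

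\medskip
This holds for games with a differentiable concave exact potential. It also holds, with $W=\sum_if_i$, if each $f_i$ depends only on $x_i$. By (\ref{eq:sub}), it implies
\begin{equation} \label{eq:cyc}
l^{-1}[W(x')-W(x)]\le\langle\lambda,y'-y\rangle
\end{equation}
whenever $x$ supports $(y,\lambda)$ and $x'$ supports $(y',\lambda')$.

Let $m=1$ and $0<\varepsilon\le1/2$. Put $\mu=\varepsilon/(4\kappa)$ and $K=\lceil\log_2(16/(\mu\varepsilon))\rceil$. For $c\in\mathbb{R}$, let $y(c)$ solve $\lambda=c+\mu y$ in $\Gamma$, and let $Z(c)$ be its mean. By (\ref{eq:mon}),
$$
\mu\|y(c)-y(c')\|^2\le(c'-c)(Z(c)-Z(c')).
$$
Thus the demand $Z$ is nonincreasing and Lipschitz with constant $1/\mu$. The next lemma gives a safe test of a price reduction.

\begin{lemma} \label{lm:test}
Let {\bf (A1)}, {\bf (A3)} and {\bf (A4)} hold with $m=1$. Suppose that $y(c)$ is known, $s:=1-Z(c)\ge\varepsilon/4$, and $0<a\le2$. In at most $K+1$ $0$-safe rounds, the regulator either finds $y(c-a)$, with $Z(c-a)\le1$ (success), or establishes that
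\begin{equation} \label{eq:fail}
Z(c-4a)\ge Z(c)+\frac{s}{2K}\qquad\mbox{(failure)}.
\end{equation}
\end{lemma}
{\bf Proof.} Put $y^\circ=y(c)$ and $\lambda^\circ=c+\mu y^\circ$. For $k=0,\dots,K$, play
$$
\lambda=\lambda^\circ-a_k+\tau_k(y-y^\circ),\qquad a_k=(2-k/K)a,\quad\tau_k=2^{K-k}\mu.
$$
So the price rises slightly each time the penalty is relaxed. Write the response as $y^\circ+d_k$, and put $e_k=\bar d_k$. Stop with failure if $e_k>s/K$ for some $k<K$. If round $K$ is reached, its equation is $\lambda=c-a+\mu y$.

Comparison with $(y^\circ,\lambda^\circ)$ in (\ref{eq:mon}) gives $\tau_k\|d_k\|^2\le a_ke_k$. Hence $e_k\ge0$ and $e_0\le2a/\tau_0\le s$, so the first round is safe. Comparison of two consecutive rounds gives, with $w=d_{k+1}-d_k$,
$$
\frac aK(e_{k+1}-e_k)\le\frac{\tau_k}2\langle w,d_k-w\rangle\le\frac{\tau_k}8\|d_k\|^2\le\frac a4e_k.
$$
Thus $e_k\le s/K$ implies $e_{k+1}\le(1+K/4)s/K\le s$. All the rounds played are therefore safe.

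Suppose that the test fails in round $k$, and put $d=y(c-4a)-y^\circ$. Sum (\ref{eq:cyc}) along the cycle $y^\circ\to y^\circ+d\to y^\circ+d_k\to y^\circ$. The terms with $\lambda^\circ$ cancel, and we obtain
\begin{align*}
0&\le\langle-4a+\mu d,\,d_k-d\rangle+\langle a_k-\tau_kd_k,\,d_k\rangle\\
&=4a\bar d-(4a-a_k)e_k-\big[\mu\|d\|^2-\mu\langle d,d_k\rangle+\tau_k\|d_k\|^2\big].
\end{align*}
The bracket is nonnegative because $\tau_k\ge\mu$. Hence $\bar d\ge e_k/2$, which gives (\ref{eq:fail}).
\QED

\begin{theorem} \label{thm:pot}
Let $m=1$ and $0<\varepsilon\le1/2$. There is a mechanism with penalties (\ref{eq:pen}) which, on all games satisfying {\bf (A1)}, {\bf (A3)} and {\bf (A4)}, is $0$-safe and attains accuracy $\varepsilon$ in $O(\ln^4(\kappa/\varepsilon))$ rounds.
\end{theorem}
{\bf Proof.} For $c\ge0$ we have $cZ(c)\le\langle\lambda,y(c)\rangle\le1$. So the regulator can safely start by finding $y(2)$. It then lowers the price, and stops as soon as $c=0$ or $1-Z(c)\le\varepsilon/4$. At that moment the last round played is $\lambda=c+\mu y$ with $0\le c\le2$. For each equilibrium $x$ of this round, (\ref{eq:g1}) gives $y=h(x)$. Hence $\|y\|\le R$, and by (\ref{eq:gap}),
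$$
\gap(x)\le2\mu\kappa+c(1-Z(c))\le\varepsilon.
$$

The price is lowered in phases. A phase starts at a price $c'$ with slack $s'=1-Z(c')$ and step $a=c'$. It applies Lemma \ref{lm:test} repeatedly, replacing $c$ by $c-a$ after a success and $a$ by $a/2$ after a failure. The price is always an integer multiple of $a$, so it stays nonnegative. The phase ends when
$$
Z(c)\ge Z':=Z(c')+s'/(4K).
$$

Within a phase the slack is at least $s'/2$. By (\ref{eq:fail}), a failure with step $a$ implies $Z(c-4a)\ge Z'$. It is therefore followed by at most eight successes with step $a/2$. By the Lipschitz property of $Z$, a failure also implies $a\ge\mu\varepsilon/(32K)$, so there are $O(K)$ failures in a phase. A success before the first failure gives $c=0$. Thus a phase takes $O(K)$ tests, or $O(K^2)$ rounds. Each completed phase multiplies the slack by at most $1-1/(4K)$, so there are $O(K^2)$ phases.
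\QED

Taking $\kappa=l$ gives $O(\ln^4(l/\varepsilon))$ rounds with no restriction on the sizes of the players. For potential games with several constraints, Theorem \ref{thm:upper} applies, but we have not proved a matching lower bound. The best dependence on $m$ and $\kappa$ in Theorem \ref{thm:upper} also remains open.

\end{document}
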